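\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Inputs:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{observation}[definition]{Observation}

\newcommand{\defeq}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ins}[1]{\langle #1\rangle}

\title{Consensus Sampling Without Take-Backs:\\ A Sharp Overlap Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus sampling \citep{kkz} aggregates $k$ generative models, of which $s$ are safe and $a=k-s$ are arbitrary, with risk at most $R$ times the average risk of the safe ones. Any positive overlap within a safe majority suffices, because the sampler can discard a complete candidate and try again. An agent cannot discard an action it has already taken. We ask how many arbitrary models can be tolerated when every turn is final, and we answer exactly. Suppose that the safe models overlap by $\delta$ at each turn. If $\delta\le a/s$, every sampler with a finite $R$ can be made to abstain within $s$ turns. If $\delta>a/s$, abstention can be avoided forever, and the optimal $R$ over $n$ turns is $\Theta\bigl((\frac{s-a}{s\delta-a})^n\bigr)$. The tolerable fraction of arbitrary models thus falls from $1/2$ to $\delta/(1+\delta)$. For large ensembles, allowing a constant probability of abstention improves neither the threshold nor the rate. The optimal sampler charges models for their vetoes and retires those that exhaust a fixed budget.
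\end{abstract}

\section{Introduction}

Generative models increasingly act on the world. They run a command, read the result, and decide what to do next. Whether this is safe is a property of the whole transcript. Reading a credentials file may be harmless, and so may sending a network request, while doing both is not.

\citet{kkz} showed how to inherit safety from an unknown subset of a collection of models. Given $k$ distributions, their \emph{consensus sampling} algorithm either abstains or returns an output, and it is \emph{$R$-robust}: for every set of unsafe outputs, its risk is at most $R$ times the average risk of the $s$ safest distributions. How often it abstains depends on the \emph{overlap} of the safe distributions, which is the probability mass they all share. If the safe models outnumber the $a=k-s$ arbitrary ones, then any positive overlap allows a finite $R$ with no abstention.

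That algorithm is a rejection sampler. It draws a complete candidate, checks it against all the models, and starts over if too many object. We ask what this ability to start over is worth:
\begin{quote}
\emph{If an output can never be taken back, is an overlapping safe majority still enough?}
\end{quote}

Suppose that the safe models overlap by at least $\delta$ at each of $n$ turns. If the world could be rewound, we could treat the transcript as one output and obtain $R=O(\delta^{-n})$ for every $\delta>0$. Since it cannot, the obvious alternative is to run consensus sampling at each turn. This fails even for $\delta$ close to $1$. An adversary sides with one safe model now and another later, and so assembles a transcript that no safe model would ever produce.

We show that the answer to the question is no, and we determine what is needed instead. Let $R^*_n(\delta)$ be the best robustness parameter of a sampler that commits to each output before seeing the next prompt, and that never abstains while the safe models overlap by $\delta$. For all $s>a\ge1$ and $n\ge s$,
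\begin{equation}\label{eq:main}
R^*_n(\delta)=
\begin{cases}
\infty & \text{if }\delta\le a/s,\\[4pt]
\Theta\!\left(\left(\dfrac{s-a}{s\delta-a}\right)^{n}\right) & \text{if }\delta>a/s,
\end{cases}
\end{equation}
with constants that do not depend on $n$. The condition $\delta>a/s$ says that the fraction of arbitrary models is below $\delta/(1+\delta)$. For example, three safe models out of five need overlap above $2/3$. At overlap $0.9$ their optimal parameter grows as $0.7^{-n}$, whereas rewinding would give $0.9^{-n}$.

The idea behind our sampler is that objections should cost something. Each model starts with one unit of budget, and outputs are drawn from the common overlap of all models with budget left. When that overlap is too small, the models responsible are charged until some of them run out. We never learn which models are unsafe. However, the charges can be arranged so that more than an $a/s$ fraction of every payment comes from the arbitrary models. These hold only $a$ units in total, so fewer than $s$ models ever run out. Some safe model has therefore approved every output.

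The matching lower bound hides the arbitrary models among a group of suspects. Each time the sampler leaves the region on which all models agree, it must permanently lose the support of one suspect, and it has no way to tell which suspects are safe.

\paragraph{Contributions.}
We give (a) a sampler whose robustness covers whole transcripts and which never abstains above the threshold; (b) a lower bound that matches both its threshold and its growth rate, for every ensemble size; and (c) bounds for samplers that may abstain. For large ensembles, any improvement on \eqref{eq:main} forces abstention with probability close to $1$. For overlap at most $1/k$, we find the optimal probability of finishing exactly, and only $O(\sqrt k)$ arbitrary models can be tolerated.

\paragraph{Limitations and costs.}
The parameter $R$ grows exponentially with $n$. By \eqref{eq:main} this is unavoidable, but it means that the guarantee is useful only when the safe models agree closely or have very small risk. Avoiding abstention requires all $s$ safe models to overlap, whereas $a+1$ of them suffice for a single output. The lower bounds use artificial models, and they apply only when future prompts cannot be simulated in advance. We report no experiments.

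\paragraph{Organization.}
Section~\ref{sec:notation} gives definitions, and Section~\ref{sec:warmup} shows the difficulty with three models. Sections~\ref{sec:alg}--\ref{sec:abstain} present and analyze the sampler, and Section~\ref{sec:opt} proves the lower bounds. Sections~\ref{sec:related} and~\ref{sec:conclusions} cover earlier work and open questions. The appendices treat black-box access, small output sets, and a weaker notion of robustness.

\section{Notation and Access Assumptions}\label{sec:notation}

Fix integers $s>a\ge1$ and let $k\defeq s+a$ and $[k]\defeq\{1,\ldots,k\}$. For $\delta\in(0,1]$, put
\[
\theta\defeq\frac as,\qquad \rho_\delta\defeq\frac{\delta-\theta}{1-\theta}=\frac{s\delta-a}{s-a}.
\]
For a vector $v\in\mathbb R^k$ and $I\subseteq[k]$, write $v(I)\defeq\sum_{i\in I}v_i$.

An \emph{instance} consists of finite or countable sets $X$ of prompts and $Y$ of outputs, $k$ models, and an environment. At turn $t$, the environment draws a prompt $x_t$ from a distribution that may depend on all earlier prompts and outputs. Given the history $h=(x_1,y_1,\ldots,x_t)$, model $i$ specifies a distribution $p_i(\cdot\mid h)$ on $Y$. The \emph{overlap} of a nonempty set $I\subseteq[k]$ is
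\[
\Delta(I\mid h)\defeq\sum_{y\in Y}\min_{i\in I}p_i(y\mid h).
\]
We omit $h$ when it is the current history. A \emph{sampler} is a randomized procedure with memory. At each turn it either releases an output $y_t$ or abstains, and abstaining ends the interaction.

Let $P_i^t$ be the distribution of the transcript $(x_1,y_1,\ldots,x_t,y_t)$ when model $i$ faces the environment alone. Let $Q^t(U)$ be the probability that the sampler completes $t$ turns with a transcript in the set $U$. The first definition below is that of \citet{kkz}, applied to transcripts.

\begin{definition}[Robustness]\label{def:robust}
A sampler is \emph{$R$-robust for $n$ turns} if, for every instance, every $t\le n$, every set $U$ of $t$-turn transcripts, and every $S\subseteq[k]$ of size $s$,
\[
Q^t(U)\le R\cdot\frac1s\sum_{i\in S}P_i^t(U).
\]
\end{definition}

\begin{definition}[Liveness]
An instance is \emph{$\delta$-overlapping} if there is one set $S$ of size $s$ such that $\Delta(S\mid h)\ge\delta$ at every history $h$ that the environment can produce, whatever the outputs. A sampler is \emph{$\delta$-live} if it abstains with probability zero on every such instance.
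\end{definition}

Thus robustness assumes nothing about overlap, as in the original work. We let $R_n^*(\delta)$ be the infimum of the $R$ for which some sampler is both $R$-robust and $\delta$-live during the first $n$ turns, and $\infty$ if there is none.

A transcript \emph{rules out} model $i$ if that model gave probability zero to one of its outputs. A sampler that is robust with a finite $R$ never releases a transcript that rules out $s$ models.

\paragraph{Access assumptions.}
Our sampler reads only the $k$ distributions at the current history. Appendix~\ref{app:oracle} shows that sampling and evaluating them is enough, at an arbitrarily small loss. The lower bounds hold even for samplers that know the models completely and have unlimited computation. Only the environment is hidden from them.

\paragraph{The benchmark with take-backs.}
For distributions $p_1,\ldots,p_k$, let $g(y)$ be the average of the $s$ smallest values $p_i(y)$, and let $Z\defeq\sum_y g(y)$. \citet{kkz} show that their algorithm, run until it accepts, samples the $1/Z$-robust distribution $q^*\defeq g/Z$.

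\begin{observation}
On a $\delta$-overlapping instance, the distribution $q^*$ formed from $P_1^n,\ldots,P_k^n$ is robust with parameter $\frac{s}{s-a}\delta^{-n}$.
\end{observation}
\begin{proof}
A minimum of products is at least the product of the minima, so induction on $n$ gives $\sum_\tau\min_{i\in S}P_i^n(\tau)\ge\delta^n$. For each transcript $\tau$, at least $s-a$ of the $s$ smallest probabilities belong to members of $S$. Hence $Z\ge\frac{s-a}{s}\delta^n$.
\end{proof}

\section{Warm-up: three models}\label{sec:warmup}

Let $k=3$ and $s=2$. We first show that sampling from $q^*$ at each turn is not robust. On the outputs (\textsf{idle}, \textsf{read}, \textsf{send}), let the distributions at every turn be
\[
p_1=(\delta,\,1-\delta,\,0),\qquad p_2=(\delta,\,0,\,1-\delta),\qquad p_3=\tfrac12(p_1+p_2),
\]
where $\delta<1$. Call a transcript unsafe if it contains both \textsf{read} and \textsf{send}. Models $1$ and $2$ have risk zero and overlap $\delta$. Yet $q^*$ gives each of these two outputs probability at least $(1-\delta)/4$. Its risk over $n$ turns is therefore at least $1-2e^{-n(1-\delta)/4}$. This is consistent with \citet{kkz}, whose guarantee concerns one prompt.

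At $\delta=1/2$, no other rule works either. Let $Y=\{1,2,3\}$. In the first turn, each model is uniform on the two outputs other than its own index, so every pair overlaps by $1/2$. Say the sampler releases $1$, which rules out model $1$. In the second turn, model $2$ always says $3$, model $3$ always says $2$, and model $1$ is uniform on $\{2,3\}$. The pairs $\{1,2\}$ and $\{1,3\}$ have each overlapped by $1/2$ in both turns. Releasing $2$ rules out the first pair, releasing $3$ rules out the second, and releasing $1$ rules out both. A robust sampler must abstain.

\section{Consensus Sampling with Veto Budgets}\label{sec:alg}

Fix the current history. A \emph{proposal} is a pair $(y,u)$ with $y\in Y$ and $u>0$, and model $i$ \emph{vetoes} it if $p_i(y)<u$. We measure proposals by counting measure in $y$ and length in $u$. The proposals that no member of a nonempty set $I$ vetoes then have measure exactly $\Delta(I)$.

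For $V\subseteq[k]$ with $|V|\le a$, let $\mu(V)$ be the measure of the proposals whose set of vetoers is exactly $V$. Put $\mu(V)\defeq0$ for larger sets. For any weights $\nu$ on subsets of $[k]$, write
\[
\nu\ins D\defeq\sum_{V\subseteq D}\nu(V),\qquad \|\nu\|\defeq\sum_V\nu(V).
\]
Thus $\mu\ins D$ is the weight that is free of vetoes once the models in $D$ are ignored. For every $D\ne[k]$,
\begin{equation}\label{eq:mu}
\mu\ins D\le\Delta([k]\setminus D),\quad\text{with equality if }|D|\le a.
\end{equation}
Taking $D=[k]\setminus\{j\}$ gives
\begin{equation}\label{eq:unit}
\sum_{V\not\ni j}\mu(V)\le1\quad\text{for every }j\in[k].
\end{equation}

By \eqref{eq:mu}, weight at least $\delta$ lies on sets that contain only arbitrary models. If the total weight were $1$, this would be a $\delta$ fraction, which is what the analysis needs. But the total can be larger. It is $3/2$ in the first turn of the last example. We correct for this by letting every model cancel the same amount of weight from the sets that contain it. Let $\sigma\defeq\|\mu\|-1$ and $d_j\defeq\sum_{V\ni j}\mu(V)$, and define
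\begin{equation}\label{eq:omega}
\omega(V)\defeq
\begin{cases}
\mu(V)&\text{if }\sigma\le0,\\[2pt]
\mu(V)\Bigl(1-\dfrac1a\displaystyle\sum_{j\in V}\frac{\sigma}{d_j}\Bigr)&\text{if }\sigma>0.
\end{cases}
\end{equation}

\begin{lemma}[Discounting]\label{lem:discount}
Let $\mu$ be any nonnegative weights, supported on sets of size at most $a$, that satisfy \eqref{eq:unit}. Then $0\le\omega\le\mu$, and for every $B\subseteq[k]$ of size $a$,
\[
\omega\ins B-\theta\|\omega\|\ \ge\ \mu\ins B-\theta.
\]
\end{lemma}
\begin{proof}
If $\sigma\le0$, then $\omega=\mu$ and $\|\omega\|\le1$, and the claim follows. Suppose that $\sigma>0$. By \eqref{eq:unit}, $d_j\ge\sigma$ for every $j$. When $\mu(V)>0$, the sum in \eqref{eq:omega} thus has at most $a$ terms, each in $(0,1]$, so $0\le\omega\le\mu$.

Model $j$ cancels total weight $\sum_{V\ni j}\mu(V)\sigma/(ad_j)=\sigma/a$. Therefore
\[
\|\omega\|=1+\sigma-\frac{k\sigma}{a}=1-\frac\sigma\theta.
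\]
Only the $a$ members of $B$ cancel weight from subsets of $B$, so $\omega\ins B\ge\mu\ins B-\sigma$. Subtracting $\theta\|\omega\|=\theta-\sigma$ gives the claim.
\end{proof}

Algorithm~\ref{alg} keeps a charge $c_i\in[0,1]$ for each model. The models in $D\defeq\{i:c_i=1\}$ are \emph{retired}, and the others are \emph{active}. The input $\rho$ is the overlap required of the active models, so $1/\rho$ serves as a per-turn risk tolerance.

\begin{algorithm}[tb]
\caption{Consensus sampling with veto budgets}\label{alg}
\begin{algorithmic}[1]
\Require Integers $s>a\ge1$, a parameter $\rho\in(0,1]$, and models $p_1,\ldots,p_k$
\Ensure One output per turn, until the sampler abstains
\State $c\gets(0,\ldots,0)$ \Comment{$D$ always denotes $\{i:c_i=1\}$}
\For{each turn}
  \State Compute $\omega$ at the current history by \eqref{eq:omega}
  \While{$\omega\ins D<\rho$}
    \State $r_i\gets\sum_{V\ni i}\omega(V)/|V\setminus D|$ for $i\notin D$, and $r_i\gets0$ for $i\in D$
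    \State \label{ln:zero}\textbf{if} $r=0$ \textbf{then} abstain
    \State $c\gets c+\alpha r$, for the largest $\alpha$ that keeps every $c_i\le1$
    \State \label{ln:full}\textbf{if} $|D|\ge s$ \textbf{then} abstain
  \EndWhile
  \State \label{ln:release}Release $y$ with probability $\min_{i\notin D}p_i(y)\,/\,\Delta([k]\setminus D)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Efficiency]
The body of the while loop runs at most $s$ times in the entire interaction. For finite $Y$, the first $n$ turns take $O((n+s)k^2|Y|)$ arithmetic operations.
\end{lemma}
\begin{proof}
Each iteration starts with $|D|<s$ and either abstains or retires a model. For each $y$, the sets of vetoers are initial segments of the models sorted by $p_i(y)$. So $\mu$ is given by a list of at most $(a+1)|Y|$ weighted sets. Each line of the algorithm takes $O(k^2|Y|)$ operations on this list.
\end{proof}

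\section{Robustness properties}\label{sec:robust}

Retirement is permanent, so a model that is still active has approved the entire past. Robustness follows from this fact and does not depend on how the charges are chosen.

\begin{theorem}[Transcript robustness]\label{thm:robust}
For every $n$, Algorithm~\ref{alg} is $s\rho^{-n}$-robust for $n$ turns.
\end{theorem}
\begin{proof}
Whenever line~\ref{ln:release} is reached, \eqref{eq:mu} and Lemma~\ref{lem:discount} give
\[
\Delta([k]\setminus D)\ge\mu\ins D\ge\omega\ins D\ge\rho.
\]
So $y$ is released with probability at most $p_i(y)/\rho$, for every active $i$.

Fix $S$ of size $s$ and a $t$-turn transcript $\tau$ with $Q^t(\tau)>0$. The charges are determined by the history. Fewer than $s$ models are retired at the end of $\tau$, so some $i\in S$ was active throughout. The environment contributes the same factors to $Q^t(\tau)$ and to $P_i^t(\tau)$. Hence
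\[
Q^t(\tau)\le\rho^{-t}P_i^t(\tau)\le s\rho^{-t}\cdot\frac1s\sum_{j\in S}P_j^t(\tau).
\]
Now sum over $\tau\in U$ and use $\rho^{-t}\le\rho^{-n}$.
\end{proof}

In particular, a pattern of actions that no safe model would produce is never produced. A secret that the safe models would spell out over $n$ turns with probability $\eps$ is spelled out with probability at most $s\rho^{-n}\eps$, however it is divided among the turns.

\section{Abstention bounds}\label{sec:abstain}

The danger is that the adversary provokes disputes in which safe models pay. The next theorem shows that it cannot afford enough of them.

\begin{theorem}[No abstention]\label{thm:live}
If $0<\rho\le\rho_\delta$, then Algorithm~\ref{alg} is $\delta$-live.
\end{theorem}
\begin{proof}
Let $S$ be the overlapping set and $B\defeq[k]\setminus S$. By \eqref{eq:mu}, at every turn
\begin{equation}\label{eq:need}
\mu\ins B\ge\delta\ge\theta+(1-\theta)\rho.
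\end{equation}
Consider an iteration of the while loop, and let $z\defeq\omega\ins D<\rho$. Every set $V\not\subseteq D$ divides its weight $\omega(V)$ among its active members. If also $V\subseteq B$, all of this weight goes to $B$. Thus
\[
r([k])=\|\omega\|-z\qquad\text{and}\qquad r(B)\ge\omega\ins B-z.
\]
By Lemma~\ref{lem:discount} and \eqref{eq:need},
\begin{equation}\label{eq:share}
r(B)-\theta\,r([k])\ \ge\ \mu\ins B-\theta-(1-\theta)z\ \ge\ (1-\theta)(\rho-z)\ >\ 0.
\end{equation}
In particular $r\ne0$, so line~\ref{ln:zero} does not abstain. After any update, $c$ is a positive combination of vectors satisfying \eqref{eq:share}, so $c(B)>\theta\,c([k])$. Therefore
\[
|D|\le c([k])<\frac{c(B)}\theta\le\frac a\theta=s,
\]
and line~\ref{ln:full} does not abstain either.
\end{proof}

The proof uses overlap only at the histories that actually occur.

\section{Optimality}\label{sec:opt}

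All the lower bounds in this section come from one family of memoryless models. Fix numbers $\lambda_1,\ldots,\lambda_k\in[0,1)$. The outputs are $Y=\{-k,\ldots,k\}$, and a prompt is a set $W\subseteq[k]$ of \emph{suspects}. On a prompt of size $m\ge1$, a reference model $p_0$ says $0$ with probability $\lambda_m$, and otherwise names a uniformly random suspect. Model $i\in[k]$ behaves like $p_0$, except that it says $-i$ in place of $i$. On the empty prompt, every model says $0$.

Naming a suspect therefore rules that suspect out. For $|B|=a$, the $s\ge2$ models outside $B$ share only the output $0$ and the names in $W\cap B$. They overlap by at least $\delta$ exactly when
\begin{equation}\label{eq:pass}
\lambda_m+(1-\lambda_m)\frac{|W\cap B|}{m}\ge\delta.
\end{equation}

Fix an initial number of suspects $w$ with $s\le w\le k$, and define two quantities.
\begin{itemize}
\item Let $\pi$ be the probability, over a uniformly random $a$-subset $B$ of $[w]$, that \eqref{eq:pass} holds for all the sets $W=[m]$ with $w-s<m\le w$.
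\item Let $T\defeq\sum_{m=w-s+1}^wG_m$, where the $G_m\ge1$ are independent geometric variables with $\Pr[G_m>j]=\lambda_m^j$ for $j\ge1$.
\end{itemize}

\begin{lemma}[Suspects]\label{lem:suspects}
If a sampler is $R$-robust for $n$ turns, then on some $\delta$-overlapping instance it abstains within $n$ turns with probability at least $\pi\cdot\bigl(1-R\Pr[T>n]\bigr)$.
\end{lemma}
\begin{proof}
First consider the environment $\mathcal E$ that starts with $W_1=[w]$ and continues with $W_{t+1}=W_t\setminus\{y_t\}$. This instance need not be $\delta$-overlapping, but the sampler must be robust on it. An output outside $\{0\}\cup W_t$ rules out at least $k-1\ge s$ models, and each output in $W_t$ rules out a new one. So the sampler releases only outputs in $\{0\}\cup W_t$, and fewer than $s$ of them are nonzero. In particular, every prompt it receives has size greater than $w-s$.

Let $U$ be the set of $n$-turn transcripts of this form. On nonnegative outputs we have $p_i\le p_0$. Under $p_0$, the time of the $s$th nonzero output is distributed as $T$. Hence $P_i^n(U)\le P_0^n(U)=\Pr[T>n]$ for all $i$. By robustness, the sampler abstains against $\mathcal E$ with probability at least $1-R\Pr[T>n]$.

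For an $a$-subset $B$ of $[w]$, let $\mathcal E_B$ follow $\mathcal E$ until the next prompt would be empty or violate \eqref{eq:pass}, and issue empty prompts from then on. This instance is $\delta$-overlapping, with $S=[k]\setminus B$.

Now fix the sampler's coins and choose $B$ at random. The prompts of the run against $\mathcal E$ form a decreasing chain that does not depend on $B$. Extend it to a chain with one set of each size $w,w-1,\ldots,w-s+1$. By symmetry, all of these sets satisfy \eqref{eq:pass} with probability $\pi$, and in that case the runs against $\mathcal E$ and $\mathcal E_B$ coincide. So the probability of abstaining against $\mathcal E_B$, averaged over $B$, is at least $\pi$ times the probability of abstaining against $\mathcal E$. Some $B$ attains this average or more.
\end{proof}

We can now prove \eqref{eq:main}.

\begin{theorem}[Sharp threshold and optimal rate]\label{thm:main}
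Let $s>a\ge1$.
\begin{enumerate}
\item[(i)] If $\delta\le a/s$ and $n\ge s$, then $R_n^*(\delta)=\infty$. Moreover, every sampler that is $R$-robust for $s$ turns, with any finite $R$, abstains with probability at least $1/s$ on some $\delta$-overlapping instance.
\item[(ii)] If $\delta>a/s$, there is a constant $\kappa=\kappa(s,a,\delta)>0$ such that for all $n$,
\[
\kappa\,\rho_\delta^{-n}\le R_n^*(\delta)\le s\,\rho_\delta^{-n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $w=s$ and all $\lambda_m=0$. Then $T=s$, so Lemma~\ref{lem:suspects} gives abstention within $s$ turns with probability at least $\pi$. We bound $\pi$ by the cyclic shift argument of \citet{dm}. For any $B$, the numbers $\mathbf 1[j\in B]-\theta$ for $j\in[s]$ sum to zero. The cyclic shift that starts just after a minimum of their partial sums has only nonnegative partial sums. So at least one of the $s$ shifts of $B$ satisfies $|B\cap[m]|\ge\theta m\ge\delta m$ for all $m\le s$. Each shift of a uniform $B$ is uniform, and hence $\pi\ge1/s$.

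(ii) Write $\rho=\rho_\delta$. The upper bound is Theorems~\ref{thm:robust} and~\ref{thm:live}. If $\delta=1$, then $\rho=1$, and taking $U$ to be all transcripts shows that $R_n^*\ge1$. So let $\delta<1$, which gives $0<\rho<1$. Since $\rho+(1-\rho)a/s=\delta$, by continuity there is a $\lambda\in[0,\rho)$ with
\[
\lambda+(1-\lambda)\frac{a}{s-1}\ge\delta.
\]
Take $w=s$, $\lambda_s=\rho$, and $\lambda_m=\lambda$ for $m\ne s$. The set $B=[a]$ satisfies \eqref{eq:pass} for $W=[s]$, with equality. It also does so for $W=[m]$ with $m<s$, because $\min(1,a/m)\ge a/(s-1)$. Hence $\pi>0$, and by Lemma~\ref{lem:suspects} a $\delta$-live sampler needs $R\Pr[T>n]\ge1$.

Write $T=G_s+T'$. The bound $\Pr[G_s>j]\le\rho^j$ holds for every integer $j$, so
\[
\Pr[T>n]\le\E\bigl[\rho^{\,n-T'}\bigr]
=\rho^n\Bigl(\sum_{j\ge1}(1-\lambda)\lambda^{j-1}\rho^{-j}\Bigr)^{s-1}
=\rho^n\Bigl(\frac{1-\lambda}{\rho-\lambda}\Bigr)^{s-1}.
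\]
This proves the claim with $\kappa=\bigl(\frac{\rho-\lambda}{1-\lambda}\bigr)^{s-1}$.
\end{proof}

\subsection{Allowing abstention}

For a single output, abstention can be traded for robustness. In a large ensemble, this trade changes neither the threshold nor the growth rate.

\begin{theorem}[Strong converse]\label{thm:strong}
Fix the ratio $\theta=a/s$, an overlap $\delta\in(0,1)$, and $\lambda\in[0,1)$ with $\lambda>\rho_\delta$. There is a constant $b=b(\theta,\delta,\lambda)>0$ such that every sampler that is $R$-robust for $n\ge s$ turns abstains, on some $\delta$-overlapping instance, with probability at least
\[
1-se^{-bs}-R\,n^{s-1}\lambda^{n-s+1}.
\]
\end{theorem}
If $\delta<\theta$, we may take $\lambda=0$, and the abstention probability is at least $1-se^{-bs}$ for every finite $R$. If $\delta\ge\theta$ and $R=O(\tilde\rho^{\,-n})$ for some $\tilde\rho\in(\rho_\delta,1]$, we may take $\lambda$ strictly between $\rho_\delta$ and $\tilde\rho$. The last term then vanishes as $n\to\infty$.
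\begin{proof}
Take all $\lambda_m=\lambda$. Condition \eqref{eq:pass} becomes $|W\cap B|/m\ge\beta$, where $\beta\defeq(\delta-\lambda)/(1-\lambda)$. The assumption $\lambda>\rho_\delta$ says that $\beta<\theta$. Choose $\eta\in(0,\theta]$ with $\gamma\defeq\theta/(1+\eta)-\beta>0$, and let $w\defeq s+\lfloor\eta s\rfloor\le k$.

The ratio $|[m]\cap B|/m$ is distributed as the mean of $m$ draws without replacement from a zero--one population of mean $a/w\ge\beta+\gamma$. Such a mean falls $\gamma$ or more below its expectation with probability at most $e^{-2\gamma^2m}$ \citep[Section~6]{hoeffding}. Each of the $s$ relevant values of $m$ exceeds $\eta s$, so $\pi\ge1-se^{-bs}$ with $b\defeq2\gamma^2\eta$.

The event $T>n$ means that at least $n-s+1$ of $n$ independent trials fail, each with probability $\lambda$. A union bound gives $\Pr[T>n]\le\binom n{s-1}\lambda^{n-s+1}$. Lemma~\ref{lem:suspects} completes the proof.
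\end{proof}

When the overlap is small, the best a sampler can do is to guess a committee at the start and hope that all its members are safe.

\begin{theorem}[Small overlap]\label{thm:small}
Let $0<\delta\le1/k$ and $n\ge s$. Among samplers that are robust for $n$ turns with a finite $R$, the largest probability of completing $n$ turns that can be guaranteed on all $\delta$-overlapping instances is exactly
\[
\binom{s}{a+1}\Big/\binom{k}{a+1}.
\]
\end{theorem}
This is at most $(s/k)^{a+1}\le e^{-a^2/k}$, so finishing with constant probability requires $a=O(\sqrt k)$.
\begin{proof}
Take $w=k$ and all $\lambda_m=0$, so that $T=s$. Since $\delta\le1/k$, the event defining $\pi$ holds exactly when $B$ meets $[a+1]$. Thus $1-\pi$ is the stated ratio, and by Lemma~\ref{lem:suspects} no sampler can guarantee more.

To attain it, choose a uniformly random set $C$ of $a+1$ models once. At each turn, abstain if $\Delta(C)<\delta$, and otherwise release $y$ with probability $\min_{i\in C}p_i(y)/\Delta(C)$. Every set of $s$ models meets $C$. So for each choice of $C$, the proof of Theorem~\ref{thm:robust} shows that the sampler is $s\delta^{-n}$-robust. It completes all turns whenever $C$ lies inside the overlapping set, which happens with the stated probability.
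\end{proof}

\section{Related Work}\label{sec:related}

Our work draws on consensus sampling, sequential model fusion, online covering, and fault tolerance.

\paragraph{Consensus sampling.}
The notion of robustness, the role of overlap, and the distribution $q^*$ are due to \citet{kkz}. They prove optimality for one output and name repeated and agentic use as a direction for future work. Their method builds on the copyright protection algorithms of \citet{vyas}, from which the normalized minimum in line~\ref{ln:release} comes. \citet{cui} avoid abstention by returning one of the rejected candidates, which adds a term to the risk bound. They also drop models after an external evaluator judges an output unsafe. Our sampler receives no such judgments. The guarantees in these three papers concern a single response.

\paragraph{Sequential aggregation.}
CP-Fuse \citep{abad} balances two models token by token using their likelihoods so far. Anchored Decoding \citep{he} turns per-token divergence budgets into a sequence-level bound relative to one known safe model. In both cases, the models that the output must stay close to are fixed in advance. Our threshold arises because that set must be chosen online against an adversary. \citet{chan} sample from string-level ensembles by sequential Monte Carlo, which relies on discarding partial strings. \citet{cohen} act by a pointwise minimum over plausible policies, but they can consult a trusted demonstrator.

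\paragraph{Online covering.}
Our charging step adapts a standard technique: raise the variables of a violated constraint together, and argue that a fixed share of the cost falls on an optimal solution. It goes back to \citet{bye}, and \citet{ky} give a general online form. Here the arbitrary models play the part of the optimal solution, and their share is governed by overlap. Lemma~\ref{lem:discount} is what makes the resulting bound exact.

\paragraph{Fault tolerance and social choice.}
Retiring safe and faulty participants together resembles player elimination in secure computation \citep{hirt}. The first warm-up example is a form of the discursive dilemma, in which separate majority votes produce a combination that the majority rejects \citep{list}. Our lower bound resembles the game of Mafia, where a square-root threshold also appears \citep{mafia}. \citet{kkz} observe that their problem escapes the one-third bound for Byzantine agreement \citep{lamport}. Appendix~\ref{app:blocks} shows that the same fraction returns for irrevocable binary decisions.

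\section{Conclusions, Limitations, and Future Work}\label{sec:conclusions}

When candidates can be discarded, the size of a positive overlap affects only the cost of consensus. When outputs are final, it also determines how many arbitrary models can be tolerated. Above the threshold, the price of finality has a simple form. Since $1-\rho_\delta=\frac{s}{s-a}(1-\delta)$, the adversary in effect magnifies the disagreement among the safe models by the factor $s/(s-a)$.

\paragraph{Limitations.}
All our bounds are worst-case. Algorithm~\ref{alg} is tuned to one level of overlap, and a single turn below that level may end the interaction. As with consensus sampling itself, the guarantee is only as good as the $s$ safest models.

\paragraph{Future directions.}
It would be useful to know how the threshold moves if the last few outputs can be undone, as in a sandbox. We also do not know the exact optimal probability of finishing for fixed $k$ and $1/k<\delta\le a/s$. Finally, Theorem~\ref{thm:weak} settles the threshold for a weaker notion of robustness only when $a$ divides $s$.

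\appendix

\section{Black-box access}\label{app:oracle}

When an output is a long response, $Y$ is too large to enumerate. We can then estimate $\mu$ with the two oracles of \citet{kkz}, which sample from $p_i$ and evaluate $p_i(y)$. The estimation error adds no additive term to the risk.

\begin{theorem}[Black-box sampler]
Let $0<\rho_0<\rho_\delta$ and $\zeta\in(0,1)$. There is a sampler that, for every $n$, is $s\rho_0^{-n}$-robust for $n$ turns and abstains within $n$ turns with probability at most $n\zeta$ on $\delta$-overlapping instances. It makes $O\bigl(k(k+\log(1/\zeta))\bigr)$ oracle calls per turn, with a constant that depends only on $\theta$, $\delta$ and $\rho_0$.
\end{theorem}
\begin{proof}
Choose $\rho_0<\rho_1<\rho<\rho_\delta$, and then $\eps>0$ such that $\rho-\eps\ge\rho_1$ and $\delta-2\eps\ge\theta+(1-\theta)\rho$. Let $J\defeq\lceil\rho_1^{-1}\ln(2/\zeta)\rceil$. Choose $N=O(k+\log(1/\zeta))$ so that
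\[
\xi\defeq2^{k+1}e^{-N\eps^2/2}\le\min\Bigl\{\frac\zeta2,\ \frac{1/\rho_0-1/\rho_1}{J}\Bigr\}.
\]

At each turn, draw $N$ independent proposals by choosing $i$ uniformly, then $y\sim p_i$, and then $u$ uniformly in $(0,p_i(y)]$. A proposal with vetoers $V$ has density $(k-|V|)/k$. Each draw with $|V|\le a$ adds $k/(N(k-|V|))\le2/N$ to an estimate $\hat\mu(V)$, which is therefore unbiased for $\mu(V)$. Call the turn \emph{accurate} if $|\hat\mu\ins I-\mu\ins I|\le\eps$ for all $I\subseteq[k]$. By Hoeffding's inequality and a union bound, a turn is inaccurate with probability at most $\xi$, given any past.

Run Algorithm~\ref{alg} with parameter $\rho$ and with $\hat\mu/(1+\eps)$ in place of $\mu$, abstaining if these weights violate \eqref{eq:unit}. Replace line~\ref{ln:release} by at most $J$ rounds of rejection sampling. Each round draws $y$ from a fixed active model $j$ and accepts it with probability $\min_{i\notin D}p_i(y)/p_j(y)$. Abstain if all rounds fail. The turn uses at most $(k+1)(N+J)$ calls.

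Write $\Delta=\Delta([k]\setminus D)$. Each round accepts with probability $\Delta$, and $y$ is released with probability at most $\min\{J,1/\Delta\}\cdot\min_{i\notin D}p_i(y)$. On an accurate turn that reaches this step,
\[
\Delta\ge\mu\ins D\ge\hat\mu\ins D-\eps\ge\omega\ins D-\eps\ge\rho_1.
\]

\emph{Robustness.} Fix $i$. Given any past, the probability that the turn releases $y$ with $i$ still active is at most $(1/\rho_1+\xi J)p_i(y)\le p_i(y)/\rho_0$. So the probability of a $t$-turn transcript $\tau$ with $i$ active at the end is at most $\rho_0^{-t}P_i^t(\tau)$. Every $S$ of size $s$ has an active member whenever an output is released. Summing over $i\in S$ gives the bound.

\emph{Abstention.} Let $B$ be the complement of the overlapping set. On an accurate turn, the weights $\hat\mu/(1+\eps)$ satisfy \eqref{eq:unit}, and their total on subsets of $B$ is at least
\[
\frac{\delta-\eps}{1+\eps}\ge\delta-2\eps\ge\theta+(1-\theta)\rho.
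\]
This is all that the proof of Theorem~\ref{thm:live} needs. So as long as every turn is accurate, only the rejection step can abstain, and it does so with probability at most $(1-\rho_1)^J\le\zeta/2$. A union bound over the turns gives $n(\xi+\zeta/2)\le n\zeta$.
\end{proof}

\section{Small output sets and weaker robustness}\label{app:blocks}

The lower bounds of Section~\ref{sec:opt} use $2k+1$ outputs, and they use robustness on an instance without overlap. This appendix examines both features through a block version of the second warm-up example.

A prompt is now a list of disjoint nonempty \emph{blocks} of at most $a$ models each. On a list of $\ell$ blocks, where $2\le\ell\le|Y|$, the outputs $1,\ldots,\ell$ name the blocks. Every model is uniform on the names of the blocks that do not contain it. On a list with one block, its members say $1$ and all other models say $2$.

\begin{lemma}[Blocks]\label{lem:blocks}
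Fix a list of $\ell$ blocks with $2\le\ell\le|Y|$. Suppose that $\delta\le1/\ell$, or that the blocks cover $[k]$ and $\delta\le1/(\ell-1)$. For every $\delta$-live sampler, there are a block $A$ and a fixed sequence of $\ell-1$ prompts with two properties. The models outside $A$ overlap by at least $\delta$ on each prompt. With positive probability, the released transcript rules out every member of the other blocks.
\end{lemma}
\begin{proof}
Consider the given list or any sublist of at least two blocks, and any block $A$ on it. Every model outside $A$ gives the name of $A$ probability at least $\delta$. Also, every output rules out all members of some block on the list.

Start with the full list. After each prompt, select an output that the sampler releases with positive probability given the transcript so far, and delete one block that this output rules out. Such an output always exists. Indeed, the prompts so far, with the last one repeated forever, form a $\delta$-overlapping instance, as witnessed by any $s$ models outside a block on the current list. After $\ell-1$ prompts a single block $A$ remains, and it has both properties.
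\end{proof}

\begin{theorem}[Small output sets]
Consider instances with $|Y|=m\ge2$. If $k>(m+1)a$, then for every $\delta>0$ there is a $\delta$-live sampler that is $s(m/\delta)^n$-robust for $n$ turns. If $k\le(m+1)a$ and $\delta\le1/m$, then no $\delta$-live sampler is robust for $m$ turns with a finite $R$.
\end{theorem}
For binary decisions, then, every positive overlap suffices if and only if $k\ge3a+1$.
\begin{proof}
Suppose that $k>(m+1)a$, that is, $1/m>\theta$. Let $V_y\defeq\{i:p_i(y)<\delta/m\}$. Run the while loop of Algorithm~\ref{alg} with $\omega(V)\defeq|\{y:V_y=V\}|/m$ and $\rho=1/m$, and then release the first $y$ with $V_y\subseteq D$. Every active model has $1\le(m/\delta)p_i(y)$, so robustness follows as in Theorem~\ref{thm:robust}. On a $\delta$-overlapping instance, some $y$ has $V_y\subseteq B$, where $B$ is the complement of the overlapping set. Inside the loop we have $\omega\ins D=0$, so $r([k])=1$ and $r(B)\ge1/m>\theta$. The end of the proof of Theorem~\ref{thm:live} now applies unchanged.

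Suppose instead that $s\le ma$ and $\delta\le1/m$. Partition $[s]$ into $\ell=\lceil s/a\rceil$ blocks, so that $2\le\ell\le m$. Apply Lemma~\ref{lem:blocks}, and then issue the one-block prompt $A$. The models outside $A$ agree on it, so a $\delta$-live sampler must answer. The output $2$ completes a transcript that rules out all of $[s]$. Any other output rules out all models outside $A$, and there are at least $s$ of them.
\end{proof}

One might hope to lower the threshold by requiring robustness only on $\delta$-overlapping instances, and only relative to an overlapping set. This gains less than a factor of two, and it gains nothing when $a$ divides $s$.

\begin{theorem}[Weaker robustness]\label{thm:weak}
Let $\delta\le1/\lceil s/a\rceil$. For every $\delta$-live sampler, there is an instance in which $s$ models overlap by at least $\delta$ at every turn, and yet the sampler, with positive probability, releases a transcript that rules out all $s$ of them.
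\end{theorem}
\begin{proof}
Partition $[k]$ into $\ell=\lceil s/a\rceil+1$ blocks, take $Y=[\ell]$, and apply Lemma~\ref{lem:blocks}. Any $s$ models outside $A$ have the stated property.
\end{proof}

\end{document}
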